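\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\scA}{\mathcal A}
\newcommand{\scC}{\mathcal C}
\newcommand{\scE}{\mathcal E}
\newcommand{\scF}{\mathcal F}
\newcommand{\scG}{\mathcal G}
\newcommand{\scK}{\mathcal K}
\newcommand{\scL}{\mathcal L}
\newcommand{\scM}{\mathcal M}
\newcommand{\scP}{\mathcal P}
\newcommand{\scQ}{\mathcal Q}
\newcommand{\scR}{\mathcal R}
\newcommand{\scT}{\mathcal T}
\newcommand{\sfN}{\mathsf N}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
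\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Uniqueness criteria for mean-field FBSDEs with additive noise and discontinuous terminal conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which bounded measurable terminal conditions guarantee uniqueness for forward-backward stochastic differential equations (FBSDEs) with identity volatility, bounded drift, and coefficients that are measurable in the forward variable and Lipschitz in the backward variables. Let $\beta(x,r)$ measure how far the values of the terminal condition near $x$, at scale $r$, are from lying on a line. Uniqueness holds for all such coefficients if and only if, at every point, the averages of $\beta$ over dyadic scales have lower limit zero. Thus a jump between two values is harmless whatever its size, while a junction of three non-collinear values is not. For multi-population mean-field FBSDEs with Lipschitz dependence on the laws and law-independent terminal conditions, short-time uniqueness, uniformly over initial points and over coefficients with given bounds, holds if and only if these averages tend to zero uniformly. This condition is strictly stronger. We also exhibit a two-player game with digital payoffs which, when effort is cheap enough, has infinitely many feedback Nash equilibria on every horizon.
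\end{abstract}

{\small\textbf{AMS subject classification:} 60H10, 60H30, 35K58, 91A15}

\section{Introduction}

Let $W^1,\dots,W^H$ be independent $m$-dimensional Brownian motions. We study the uniqueness of strong solutions of the mean-field forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{mf}
\begin{aligned}
&dX^i_t=b^i(t,X^i_t,Y^i_t,Z^i_t,\scL^H(X_t))\,dt+dW^i_t,\\
&dY^i_t=-f^i(t,X^i_t,Y^i_t,Z^i_t,\scL^H(X_t))\,dt+Z^i_t\,dW^i_t,\\
&X^i_0=x^i;\quad Y^i_T=g^i(X^i_T),\qquad i=1,\dots,H,
\end{aligned}
\end{equation}
where $\scL^H(X_t)$ collects the laws of $X^1_t,\dots,X^H_t$. The drift $b^i$ is bounded. Both $b^i$ and $f^i$ are measurable in $(t,x)$ and Lipschitz in the other variables, and $f^i$ is bounded at $(y,z)=0$. The terminal condition $g^i:\bbR^m\to\bbR^n$ is bounded and Borel, and it does not depend on the law. We ask which discontinuities of $g^i$ are compatible with uniqueness.

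The answer depends on the geometry of the jumps and not on their size. In Definition \ref{def:flat} we call $g$ \emph{flat}, or \emph{uniformly flat}, when its values near each point are close to a line on average over small scales, in a pointwise or a uniform sense. In the above class of coefficients we prove the following.
\begin{enumerate}[label=\roman*)]
\item Without mean-field interaction, uniqueness holds for all coefficients if and only if $g$ is flat (Theorem \ref{thm:frozen}).
\item With mean-field interaction, uniqueness holds up to a horizon depending only on the $g^i$ and on the bounds for the coefficients if and only if every $g^i$ is uniformly flat (Theorem \ref{thm:mf}).
\item For $g(x)=(\mathbf 1_{\{x_1>0\}},\mathbf 1_{\{x_2>0\}})$, there is a smooth, bounded, Lipschitz drift depending on $z$ alone for which, with $f=0$, there are infinitely many solutions on every horizon (Theorem \ref{thm:game}).
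\end{enumerate}
The counterexamples in i) and ii) are built for the given terminal condition, and their drifts depend on $(t,x)$.

The mechanism is as follows. Removing the drift by the Girsanov transform adds $Zb$ to the generator. Near a discontinuity of $g$, the process $Z$ has size $(T-t)^{-1/2}$, so the Lipschitz constant of this term just fails to be square integrable in time. A discrepancy between two solutions is $O(\sqrt{T-t})$ a priori, but it can be multiplied by a large factor on each dyadic scale. If $g$ nearly takes values in a line at that scale, the equation for the discrepancy is nearly triangular, and a scalar change of measure limits the growth. We show that nothing else limits it.

For non-degenerate FBSDEs, uniqueness goes back to \cite{delarue} for Lipschitz data and to \cite{dg} for weak solutions with a scalar H\"older terminal condition. \cite{xz} treat Markovian quadratic systems with H\"older terminal data. Discontinuous terminal conditions arise in the emission markets of \cite{cdet}. Strong existence for systems with measurable data was proved by \cite{lmt} and \cite{nx22}. The latter paper also gives uniqueness when $f+zb$ is globally Lipschitz, or has a diagonal structure, or is scalar and satisfies derivative bounds. A general Lipschitz drift $b(z)$ with $n\ge2$ meets none of these conditions. The multi-population system with measurable data is the subject of \cite{nx24}, which prompted our question. Its counterexample to uniqueness, like that of \cite{cd}, uses the particular horizon $\pi/4$. \cite{bf} obtain multiple mean-field equilibria on every horizon from a non-smooth Hamiltonian, that is, from a drift which is not Lipschitz in $z$.

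The closest non-uniqueness result that we know is \citet[Proposition 5.3]{wang}. For quadratic BSDE systems coming from a two-player game, it constructs a three-valued terminal random variable, through an absorbed auxiliary diffusion, for which there are two solutions. Here the drift is bounded, the terminal value is a prescribed function of $X_T$, and the conditions are necessary and sufficient. Our measure of flatness is modelled on the $\beta$-numbers of \cite{jones}. The proof of iii) follows the strategy of \cite{js}, in which a linearly unstable self-similar solution produces non-uniqueness. See \cite{ggm} for non-uniqueness from homogeneous data in the harmonic map heat flow.

Section 2 fixes the notation and defines flatness. Section 3 proves the two criteria and illustrates them with examples. Section 4 treats the explicit system in iii) and the associated game. The appendix records a standard BSDE estimate.

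\section{Notations and definitions}

Vectors are columns, and $|\cdot|$ is the Euclidean norm of a vector or a matrix. The open ball with centre $x$ and radius $r$ is $B(x,r)$. A \emph{line} is an affine line in $\bbR^n$. For $e\in\bbR^n\setminus\{0\}$, we let $\Pi_e$ be the orthogonal projection onto $e^\perp$. We write $\scP_1$ for the probability measures on $\bbR^m$ with finite first moment, $W_1$ for the Wasserstein distance, and $\scK(\mu,\nu)=\sum_{i=1}^HW_1(\mu^i,\nu^i)$ for $\mu,\nu\in\scP_1^H$.

Let $\bbF=(\scF_t)$ be the augmented filtration of $W^1,\dots,W^H$. A \emph{strong solution} is an $\bbF$-progressive solution $(X,Y,Z)$ with $X,Y$ continuous and $\bbE\int_0^T(|Y_t|^2+|Z_t|^2)dt<\infty$. We set $\|\xi\|_{q,t}=\bbE[|\xi|^q\,|\,\scF_t]^{1/q}$, and $\scE$ denotes the stochastic exponential. The constant $C$ may change from line to line.

The variable $s=T-t$ is the time to maturity, and $p_s$ is the centred Gaussian density on $\bbR^m$ with covariance $sI$. For a Borel function $g:\bbR^m\to\bbR^n$ with $|g|\le G$, put $U(s,x)=U_g(s,x)=p_s*g(x)$. Its Jacobian satisfies $|\nabla U|\le\sqrt m\,Gs^{-1/2}$. For a function or a finite measure $F$ on $[0,\infty)\times\bbR^m$, put
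\[
\scG F(s,x)=\int_{[0,s)\times\bbR^m}p_{s-\sigma}(x-y)\,F(d\sigma,dy).
\]
If $|F|\le Ks^{-1/2}$, then
\begin{equation}\label{potential}
|\scG F|\le2K\sqrt s,\qquad|\nabla\scG F|\le\pi\sqrt m\,K .
\end{equation}
In that case $\scG F$ and $\nabla\scG F$ are continuous for $s>0$, the function $\scG F$ is locally in $W^{1,2}_q$ there for all $q<\infty$, and $(\partial_s-\frac12\Delta)\scG F=F$. We write $F_k\rightharpoonup F$ if $\sqrt sF_k\to\sqrt sF$ weakly-$*$ in $L^\infty((0,T)\times\bbR^m)$. The kernels $\sigma^{-1/2}p_{s-\sigma}$ and $\sigma^{-1/2}\nabla p_{s-\sigma}$ are integrable, so $\scG F_k$ and $\nabla\scG F_k$ then converge pointwise and boundedly.

\begin{definition}\label{def:flat}
For a bounded Borel function $g:\bbR^m\to\bbR^n$, let
\[
\beta_g(x,r)=\inf_{\ell\text{ a line}}\ \sup_{|y-x|\le r}\dist\big(U_g(r^2,y),\ell\big),\qquad
\Sigma_J(x)=\sum_{j=1}^J\beta_g(x,2^{-j}).
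\]
We call $g$ \emph{flat} if $\liminf_{J\to\infty}\Sigma_J(x)/J=0$ for every $x\in\bbR^m$. We call $g$ \emph{uniformly flat} if $\lim_{J\to\infty}\sup_x\Sigma_J(x)/J=0$.
\end{definition}

We have $\beta_g\le G$ and $\beta_g(x,r)=\beta_{g(x+r\,\cdot)}(0,1)$, and $\beta_g(x,r)$ is continuous in $x$. The set $\{|g|\le G\}$ is compact and metrizable in the weak-$*$ topology. Convergence in this set implies locally uniform convergence of $U_g$ and $\nabla U_g$ on $\{s>0\}$, and hence convergence of $\beta_g(0,1)$.

\begin{lemma}\label{lem:beta}
Let $|g|\le G$.
\begin{enumerate}[label=(\roman*)]
\item If $U_g(s,\cdot)$ maps some ball into a line $\ell$ for some $s>0$, then $g\in\ell$ a.e. In particular, $\beta_g(x,r)=0$ if and only if $g$ takes its values in a line a.e.
\item For $R\ge1$ and $\eta>0$ there is $\veps>0$ with the following property. If $\beta_g(x,r)<\veps$, then some line $\ell$, with direction $e$, satisfies
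\[
\dist(U_g(s,y),\ell)+r|\Pi_e\nabla U_g(s,y)|<\eta\quad\text{for }r^2/R\le s\le Rr^2,\ |y-x|\le Rr .
\]
\item For $\eta>0$ there is $C_\eta$ such that, for all $x,x'$ and $r/2\le r'\le r$,
\[
\beta_g(x,r)\le\eta+\eta|x-x'|/r+C_\eta\,\beta_g(x',r').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\ell=y_0+\bbR e$. The function $p_s*\Pi_e(g-y_0)$ is real analytic and vanishes on a ball, so it vanishes everywhere. Convolution with $p_s$ is injective on $L^\infty$. For the second claim, the infimum defining $\beta_g$ is attained, since the lines meeting a closed ball form a compact family.

(ii) By scaling we may take $x=0$ and $r=1$, provided we treat all $|g|\le G$ at once. Suppose that $g_k$ are counterexamples with $\beta_{g_k}(0,1)\to0$. A subsequence converges to a function with $\beta(0,1)=0$, which takes its values in a line $\ell$. This line works for $g_k$ far enough along the subsequence, a contradiction.

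(iii) We may assume $|x-x'|\le rG/\eta$. Take $\veps$ from (ii) with $R=4+2G/\eta$. If $\beta_g(x',r')<\veps$, then $\beta_g(x,r)\le\eta$. Otherwise the inequality holds with $C_\eta=G/\veps$.
\end{proof}

\section{Wellposedness of mean-field FBSDE}

\subsection{Existence of a solution for a given flow}

We work under the following conditions.

\begin{assumption}\label{ass}
The functions $g^i:\bbR^m\to\bbR^n$ are bounded and Borel. The functions $b^i$ and $f^i$ are Borel on $[0,T]\times\bbR^m\times\bbR^n\times\bbR^{n\times m}\times\scP^H_1$, with values in $\bbR^m$ and $\bbR^n$. For a constant $L\ge1$:
\begin{itemize}
\item $|b^i(t,x,y,z,\mu)|\le L$ and $|f^i(t,x,0,0,\mu)|\le L$;
\item for $\phi=b^i$ and $\phi=f^i$,
\[
|\phi(t,x,y,z,\mu)-\phi(t,x,y',z',\mu')|\le L\big(|y-y'|+|z-z'|+\scK(\mu,\mu')\big).
\]
\end{itemize}
\end{assumption}

Once the flow of laws is frozen, each population solves an FBSDE of the form
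\begin{equation}\label{frozen}
\begin{aligned}
dX_t&=b(t,X_t,Y_t,Z_t)\,dt+dW_t,&X_0&=x,\\
dY_t&=-f(t,X_t,Y_t,Z_t)\,dt+Z_t\,dW_t,&Y_T&=g(X_T).
\end{aligned}
\end{equation}
We call a pair $(b,f)$ without measure argument \emph{$L$-admissible} if it satisfies Assumption \ref{ass}. In this subsection and the next, constants depend only on $m,n,L,g$ and an upper bound for $T$, unless we indicate otherwise.

\begin{definition}
A \emph{decoupling field} for $(b,f,g)$ is a function $u=U_g+\scG F$ on $(0,T]\times\bbR^m$ such that $\sqrt sF$ is bounded and
\begin{equation}\label{field}
F=\nabla u\,b(T-s,x,u,\nabla u)+f(T-s,x,u,\nabla u)\quad\text{a.e.}
\end{equation}
\end{definition}

Let $u$ be such a field, and let $dX_t=\theta_tdt+dW_t$ with $X_0=x$ and $\theta$ bounded and progressive. Then
\begin{equation}\label{ito}
\begin{gathered}
du(T-t,X_t)=(\nabla u\,\theta_t-F)\,dt+\nabla u\,dW_t\quad\text{on }[0,T),\\
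\lim_{t\uparrow T}u(T-t,X_t)=g(X_T)\quad\text{a.s.}
\end{gathered}
\end{equation}
The first identity is the It\^o formula for Sobolev functions \citep[Section 2.10]{krylov}. For the second, $X$ is a Brownian motion under an equivalent measure. Under that measure $U(T-t,X_t)$ is a martingale converging to $g(X_T)$, and $u-U\to0$ uniformly by \eqref{potential}. The same change of measure shows that $\scL(X_t)$ is equivalent to the Lebesgue measure for $t>0$.

Strong existence for \eqref{frozen} is known \citep{nx22}. We include a proof because we need uniform bounds on the field.

\begin{lemma}\label{lem:field}
Let $(b,f)$ be $L$-admissible. There is a decoupling field with $|u|+|\nabla u-\nabla U|\le C$. Every decoupling field yields a strong solution of \eqref{frozen} with $(Y_t,Z_t)=(u,\nabla u)(T-t,X_t)$, and different fields yield different solutions.
\end{lemma}

\begin{proof}
Let $\Psi(F)$ be the right-hand side of \eqref{field} for $u=U+\scG F$. Consider the convex set $\{|F|\le Ke^{\lambda s}s^{-1/2}\}$, which is compact and metrizable for $\rightharpoonup$. We have $|\Psi(F)|\le L+2L(|u|+|\nabla u|)$ and $e^{-\lambda(s-\sigma)}\le(\lambda(s-\sigma))^{-1/4}$. Hence, on this set,
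\[
|\Psi(F)|\le Cs^{-1/2}+C\lambda^{-1/4}Ke^{\lambda s}s^{-1/2}.
\]
The set is therefore invariant when $K=2C$ and $\lambda=(2C)^4$. If $F_k\rightharpoonup F$, then $\Psi(F_k)\to\Psi(F)$ pointwise, so $\Psi$ is continuous. The Schauder--Tychonoff theorem gives a fixed point, and \eqref{potential} gives the bound.

Given any field $u$, the drift $\hat b(t,x)=b(t,x,(u,\nabla u)(T-t,x))$ is bounded and Borel. By \cite{ver}, the equation
\begin{equation}\label{sde}
d\hat X_t=\hat b(t,\hat X_t)\,dt+dW_t,\qquad\hat X_0=x,
\end{equation}
has a pathwise unique strong solution. By \eqref{ito}, $(Y_t,Z_t)=(u,\nabla u)(T-t,\hat X_t)$ solves the backward equation. Since $Y$ is bounded, Lemma \ref{lem:apriori} on $[0,T']$ with $T'\uparrow T$ shows that $Z$ is square integrable. If two fields give the same solution, they agree a.e., because $\scL(\hat X_t)$ is equivalent to the Lebesgue measure. By continuity they are equal.
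\end{proof}

\subsection{Uniqueness of a solution}

Fix an $L$-admissible pair $(b,f)$, the field $u$ constructed in Lemma \ref{lem:field}, and the solution $\hat X$ of \eqref{sde}. Let $(b',f')$ be $L$-admissible with $|b-b'|\le\delta$ and $|f-f'|\le\delta$. Let $(X,Y,Z)$ be any strong solution of \eqref{frozen} with coefficients $(b',f')$; it need not be Markovian. Set
\[
\bar Y_t=Y_t-u(T-t,X_t),\quad\bar Z_t=Z_t-\nabla u(T-t,X_t),\quad D_t=|\bar Y_t|+|\bar Z_t|+\delta .
\]
Let $\Delta b_t=b'(t,X_t,Y_t,Z_t)-\hat b(t,X_t)$, and define $\Delta f_t$ in the same way. By \eqref{ito},
\[
d\bar Y_t=-\Phi_t\,dt+\bar Z_t\,dW_t,\qquad\Phi_t=\nabla u(T-t,X_t)\Delta b_t+\Delta f_t .
\]
Both $|\Delta b|$ and $|\Delta f|$ are at most $LD$. Hence there is a constant $\Lambda$ such that, for every $e\neq0$,
\begin{equation}\label{Phi}
|\Phi_t|\le\Lambda s^{-1/2}D_t,\qquad|\Pi_e\Phi_t|\le\Lambda\big(1+|\Pi_e\nabla U(s,X_t)|\big)D_t .
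\end{equation}
Since $|\Delta b|\le2L$, we also have $|\Phi_t|\le Cs^{-1/2}+L(|\bar Y_t|+|\bar Z_t|)$. The backward equation gives $\sup_t|Y_t|\in L^2$, so $\bar Y_{T'}\to0$ in $L^2$ as $T'\uparrow T$. Lemma \ref{lem:apriori} with $q=2$ on $[t,T']$ then yields
\begin{equation}\label{sqrt}
|\bar Y_t|\le C_0\sqrt{T-t}.
\end{equation}

The next lemma says that $|\bar Y_t|/\sqrt{T-t}$ contracts, going backward in time, across a block of scales at which $\beta_g$ is small.

\begin{lemma}\label{lem:step}
There is $q\ge4$ with the following property. For every $c>0$ there are $M\in\bbN$, $\bar r\in(0,\frac12]$ and $K\ge1$ such that, for $\rho=2^{-M}$, $0<r\le\bar r\wedge\sqrt T$, $t=T-r^2$ and $t'=T-\rho^2r^2$,
\begin{align}
\Big\|\Big(\int_t^{t'}D_\tau^2\,d\tau\Big)^{1/2}\Big\|_{q,t}&\le K\big(\|\bar Y_{t'}\|_{q,t}+\delta r\big),\label{stepD}\\
\frac{|\bar Y_t|}{r}&\le c\,e^{K\beta_g(X_t,r)}\,\frac{\|\bar Y_{t'}\|_{q,t}}{\rho r}+K\delta .\label{stepY}
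\end{align}
\end{lemma}

\begin{proof}
Choose $p\ge2$ with $\Lambda^2/(p-1)\le\frac12$, and let $q=2p$. In this proof, time integrals and suprema are over $[t,t']$. We write $\sfN(V)=(\int|V_\tau|^2d\tau)^{1/2}$ and $\Xi=\|\bar Y_{t'}\|_{q,t}+\delta r$. The number $\rho$ will be chosen at the end, and only constants written $C_\rho$ depend on it.

The interval $[t,t']$ has length at most $r^2$, and on it $|\Phi|\le\Lambda(\rho r)^{-1}D$. Lemma \ref{lem:apriori} gives
\begin{equation}\label{crude}
\big\|\sup|\bar Y|\big\|_{q,t}+\|\sfN(D)\|_{q,t}\le C_\rho\,\Xi ,
\end{equation}
which contains \eqref{stepD}.

Let $R\ge\rho^{-2}$ and $\eta>0$. Take $\veps$ from Lemma \ref{lem:beta}(ii), and work on the event $\Omega_0=\{\beta_g(X_t,r)<\veps\}\in\scF_t$. There is a unit vector $e$ such that $r|\Pi_e\nabla U(s,y)|<\eta$ for $\rho^2r^2\le s\le r^2$ and $|y-X_t|\le Rr$. This inequality is strict on a compact set. We may thus take $e$ from a countable dense set, and so $\scF_t$-measurably. Then
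\[
\sfN\big(1+|\Pi_e\nabla U(T-\cdot,X)|\big)\le r+\eta+C\rho^{-1}\mathbf 1_{\{\sup|X-X_t|>Rr\}} .
\]
The conditional probability of the last event tends to zero as $R\to\infty$, uniformly in $r\le1$. Take $R$ large and $\eta,\bar r$ small, depending on $\rho$. Then \eqref{Phi}, \eqref{crude} and the Cauchy--Schwarz inequality give $\|\int|\Pi_e\Phi|\,d\tau\|_{p,t}\le\Xi$. Lemma \ref{lem:apriori} with $\lambda_1=\lambda_2=0$, applied to $\Pi_e\bar Y$, yields
\begin{equation}\label{perp}
|\Pi_e\bar Y_t|+\|\sfN(\Pi_e\bar Z)\|_{p,t}\le C\,\Xi .
\end{equation}

It remains to estimate the scalar process $e^\intercal\bar Y$. By \eqref{Phi}, there is a progressive process $\theta$ with $|\theta|\le\Lambda s^{-1/2}$ such that
\[
|e^\intercal\Phi-e^\intercal\bar Z\theta|\le\gamma:=\Lambda s^{-1/2}\big(|\Pi_e\bar Z|+|\bar Y|+\delta\big).
\]
We have $\int s^{-1}d\tau=2\log(1/\rho)$ and $\int s^{-1/2}d\tau\le2r$. If also $\bar rC_\rho\le1$, then \eqref{crude} and \eqref{perp} give
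\[
\Big\|\int\gamma\,d\tau\Big\|_{p,t}\le C\big(1+\sqrt{\log(1/\rho)}\big)\,\Xi .
\]
The density $\scE'=\scE(\int_t^\cdot\theta^\intercal dW)_{t'}$ satisfies $\|\scE'\|_{p/(p-1),t}\le\rho^{-\Lambda^2/(p-1)}\le\rho^{-1/2}$. By the Girsanov theorem,
\[
|e^\intercal\bar Y_t|\le\bbE\Big[\scE'\Big(|\bar Y_{t'}|+\int\gamma\,d\tau\Big)\,\Big|\,\scF_t\Big].
\]
Using the H\"older inequality and \eqref{perp}, we conclude that
\[
|\bar Y_t|\le C\rho^{-1/2}\big(1+\sqrt{\log(1/\rho)}\big)\,\Xi\quad\text{on }\Omega_0 .
\]
Fix $\rho=2^{-M}$ so small that the factor in front of $\Xi$ is at most $c/\rho$. Then \eqref{stepY} holds on $\Omega_0$ once $K\ge c/\rho$. Off $\Omega_0$ it follows from \eqref{crude} once $K\ge C_\rho$ and $ce^{K\veps}\ge\rho C_\rho$.
\end{proof}

\begin{proposition}\label{prop:unique}
\begin{enumerate}[label=(\roman*)]
\item If $g$ is flat and $\delta=0$, then $\bar Y=0$, $\bar Z=0$ and $X=\hat X$.
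\item If $g$ is uniformly flat, there are $T_1>0$ and $C$, depending only on $m,n,L,g$, such that for $T\le T_1$,
\[
\sup_{t\le T}W_1\big(\scL(X_t),\scL(\hat X_t)\big)\le C\sqrt T\,\delta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In the notation of Lemma \ref{lem:step}, $\|e^{|X_{t'}-X_t|/r}\|_{q,t}$ is bounded by a constant $c_q$ that does not depend on $\rho$ or $r\le1$. We use that lemma with $c=e^{-2}/c_q$. Fix $r_0\le\bar r\wedge\sqrt T$, and let $r_k=\rho^kr_0$ and $t_k=T-r_k^2$.

We first extract a deterministic sequence of points along which the discrepancy propagates. Let $S_k$ be the support of the law of $(X_{t_k},|\bar Y_{t_k}|/r_k)$. By \eqref{sqrt}, it is a closed subset of $\bbR^m\times[0,C_0]$. Hence
\[
h_k(x)=\max_{(x',y')\in S_{k+1}}y'e^{-|x'-x|/r_k}
\]
is well defined and continuous. Almost surely,
\[
|\bar Y_{t_{k+1}}|/r_{k+1}\le h_k(X_{t_k})\,e^{|X_{t_{k+1}}-X_{t_k}|/r_k}.
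\]
By \eqref{stepY} and continuity, $y\le e^{-2+K\beta_g(x,r_k)}h_k(x)+K\delta$ for all $(x,y)\in S_k$. Start from any $(x_0,y_0)\in S_0$, and let $(x_{k+1},y_{k+1})$ be a maximizer in $h_k(x_k)$. With $d_k=|x_{k+1}-x_k|/r_k$, we obtain for every $N$
\begin{equation}\label{chain}
y_0\le C_0\pi_N+K\delta\sum_{j<N}\pi_j,\qquad\pi_N:=\exp\sum_{k<N}\big(-2+K\beta_g(x_k,r_k)-d_k\big).
\end{equation}

Next we replace the points $x_k$ by a single point $x_*\in\bbR^m$. Since $\rho\le\frac12$,
\[
\sum_{k<N}\frac{|x_k-x_*|}{r_k}\le2\sum_{k<N}d_k+\frac{|x_N-x_*|}{r_N}.
\]
Define $j_0\ge1$ by $r_0/2<2^{-j_0}\le r_0$, and let $0<\eta\le\frac12$. Apply Lemma \ref{lem:beta}(iii) with $\eta/K$ in place of $\eta$, with $x'=x_*$ and $r'=2^{-j_0-Mk}$. This gives
\begin{equation}\label{pi}
\log\pi_N\le-\tfrac32N+\eta\frac{|x_N-x_*|}{r_N}+C_\eta\,\Sigma_{j_0+MN}(x_*).
\end{equation}

Proof of (i): Suppose that $y_0>0$. Then $\pi_N\ge y_0/C_0$ for all $N$. As $\beta_g$ is bounded, this forces $\sum_{k<N}d_k=O(N)$. Hence $x_k$ converges to a point $x_*$, and for some $C_1\geq1$ we have $|x_N-x_*|\le C_1Nr_N$ for all $N\ge1$. With $\eta=1/(2C_1)$, inequality \eqref{pi} gives
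\[
C_\eta\,\Sigma_{j_0+MN}(x_*)\ge N+\log(y_0/C_0)\quad\text{for all }N\ge1 .
\]
Since $\Sigma_J$ is nondecreasing in $J$, we get $\liminf_J\Sigma_J(x_*)/J>0$. This contradicts flatness. Thus $\bar Y_{t_0}=0$ for every small $r_0$. By \eqref{Phi} and Lemma \ref{lem:apriori} on $[0,t_0]$, both $\bar Y$ and $\bar Z$ vanish. So $X$ solves \eqref{sde}, and $X=\hat X$.

Proof of (ii): Fix the constants for horizons at most $1$, and let $T\le T_1:=\bar r^2$. Use \eqref{pi} with $x_*=x_N$ and $\eta=\frac12$. By uniform flatness, $C_\eta\Sigma_J(x)\le\frac{\log2}{2M}J+C$ for all $J$ and $x$. Hence $\pi_N\le Cr_0^{-1/2}e^{-N}$. Letting $N\to\infty$ in \eqref{chain} gives $y_0\le C\delta r_0^{-1/2}$. As $r_0$ is arbitrary,
\[
|\bar Y_t|\le C\delta(T-t)^{1/4}\quad\text{for all }t<T .
\]
Take $r_0=\sqrt T$ and sum \eqref{stepD} over the intervals $[t_k,t_{k+1}]$. This yields $\|(\int_0^TD_t^2dt)^{1/2}\|_{L^4}\le C\delta$.

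Let $\scE_t=\scE(-\int_0^\cdot\Delta b^\intercal dW)_t$. Since $|\Delta b|\le(2L)\wedge(LD)$,
\[
\bbE|\scE_T-1|^2\le L^2\,\bbE\Big[\sup_t\scE_t^2\int_0^TD_t^2\,dt\Big]\le C\delta^2 .
\]
Under $\scE_T\,d\bbP$, the process $X$ is a weak solution of \eqref{sde}, so it has the law of $\hat X$. For a $1$-Lipschitz function $\phi$ vanishing at $X_0$, we conclude that
\[
|\bbE\phi(X_t)-\bbE\phi(\hat X_t)|=|\bbE[(1-\scE_T)\phi(X_t)]|\le C\delta\sqrt T .\qedhere
\]
\end{proof}

\subsection{Construction of a second solution}

With $b=f=0$, the function $U$ is a decoupling field. We look for $w\neq0$ and a bounded function $a(s,x)$ such that
\[
w=\scG[\nabla(U+w)\,a]\qquad\text{and}\qquad|a|\le A|\nabla w|
\]
for a constant $A$. The second condition allows a Lipschitz drift to equal $0$ at $z=\nabla U$ and $a$ at $z=\nabla(U+w)$. We build $a$ one scale at a time.

For a finite $\bbR^n$-valued measure or an integrable function $\nu$, let $[\nu]$ be the norm of its total mass and $\|\nu\|$ its total variation. Let $Q=(\frac12,1)\times B(0,1)$. Let $\scM$ be the set of $\bbR^n$-valued measures $\nu$ on $[0,\frac14]\times\overline{B(0,1)}$ with $[\nu]\ge1$ and $\|\nu\|\le2$. This set is weakly-$*$ compact.

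\begin{lemma}\label{lem:amp}
For $G,\veps>0$ and $\Gamma\ge8$ there is $A\ge1$ with the following property. Let $|g|\le G$, $\beta_g(0,1)\ge\veps$, $\nu\in\scM\cup\{0\}$ and $0\le\lambda\le1/A$. Then there are Borel functions $a$ and $F$, vanishing outside $Q$, such that, with $w=\scG(\nu+F)$:
\begin{enumerate}[label=(\alph*)]
\item $F=(\nabla U_g+\lambda\nabla w)a$, $|a|\le A$ and $|F|\le A$ on $Q$;
\item $[\nu+F]\ge\Gamma$ and $\|\nu+F\|\le2\Gamma$;
\item if $\nu\ne0$, then $|a|\le A|\nabla w|$ on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first treat a single pair $(g,\nu)$ with $\nu\in\scM$ and $\lambda=0$. Let $s_0=\frac34$, $w_0=\scG\nu(s_0,\cdot)$ and $V_j=\partial_jU_g(s_0,\cdot)$. These functions are real analytic. The function $w_0$ is integrable with non-zero integral, so it is not constant. Hence there is a ball $B\subset B(0,1)$ on which $\nabla w_0$, and each $V_j$ that is not identically zero, have no zeros.

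Suppose that $\Pi_{V_j}\nabla V_j$ and $\Pi_{V_j}\nabla w_0$ vanish on $B$ for each such $j$. Then $V_j/|V_j|$ is constant on $B$ and spans the range of $\nabla w_0$. All the $V_j$ are therefore parallel to one vector, and $U_g(s_0,\cdot)$ maps $B$ into a line. By Lemma \ref{lem:beta}(i), this contradicts $\beta_g(0,1)>0$.

We can therefore shrink $B$ and choose $\xi$, equal to plus or minus a coordinate vector, such that $V=\nabla U_g(s_0,\cdot)\xi$ has no zeros in $B$ and
\begin{equation}\label{transverse}
|\Pi_V\nabla w_0|+|\Pi_V\nabla V|>0,\qquad\langle\Pi_V\nabla w_0,\Pi_V\nabla V\rangle\ge0\quad\text{on }B .
\end{equation}
Indeed, if the inner product is negative somewhere, we restrict to a ball where it is negative and change the sign of $\xi$. Shrink $B$ once more, so that $V/|V|$ stays within $\frac17$ of a fixed unit vector. Choose $0\le\chi\in C_c^\infty(B)$ with $\int\chi|V|=\frac32\Gamma$. Then $|\int\chi V|\ge\frac97\Gamma>\frac54\Gamma$.

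We claim that
\begin{equation}\label{nozero}
\nabla(w_0+\theta\chi V)\ne0\quad\text{on }B,\text{ for all }\theta\in[0,1].
\end{equation}
Where $\theta\chi=0$, we also have $\theta\nabla\chi=0$ because $\chi\ge0$, so the gradient equals $\nabla w_0\ne0$. Elsewhere, applying $\Pi_V$ removes the term containing $\nabla\chi$ and leaves $\Pi_V\nabla w_0+\theta\chi\Pi_V\nabla V$. This is non-zero by \eqref{transverse}.

Put $a(s,x)=\tau^{-1}\mathbf 1_{[s_0,s_0+\tau]}(s)\chi(x)\xi$ and $F=\nabla U_g\,a$. As $\tau\to0$, we have $[F]\to|\int\chi V|$ and $\|F\|\to\frac32\Gamma$. Moreover $\nabla w(s_0+\theta\tau,x)\to\nabla(w_0+\theta\chi V)(x)$, uniformly in $\theta\in[0,1]$ and $x\in\supp\chi$. So we can fix $\tau$ such that
\begin{equation}\label{open}
[F]>\tfrac54\Gamma,\qquad\|F\|<\tfrac74\Gamma,\qquad\min_{\supp a}|\nabla w|>0 .
\end{equation}
If $\nu=0$, the same construction on a small ball where some $V_j\ne0$ gives the first two inequalities.

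Now keep this $a$, and let $(g',\nu',\lambda)$ be close to $(g,\nu,0)$. For small $\lambda$, the equation
\[
F'=(\nabla U_{g'}+\lambda\nabla\scG\nu'+\lambda\nabla\scG F')\,a
\]
is solved by contraction among bounded Borel functions on $Q$. The functions $\nabla U_{g'}$ and $\nabla\scG\nu'$ depend continuously, in $C(\overline Q)$, on $(g',\nu')$. Hence $F'$ and $\nabla\scG(\nu'+F')$ depend continuously on $(g',\nu',\lambda)$ in the supremum norm. The inequalities \eqref{open}, or the first two of them if $\nu=0$, thus persist with uniform bounds on a neighbourhood of $(g,\nu,0)$.

The set of pairs $(g,\nu)$ under consideration is compact, and $0$ is isolated in $\scM\cup\{0\}$. A finite subcover provides one constant $A$ for which (a) and (c) hold. Finally, (b) follows from \eqref{open}, since $\|\nu\|\le2\le\Gamma/4$.
\end{proof}

\begin{lemma}\label{lem:cascade}
Let $G,\veps,\Gamma,A$ be as in Lemma \ref{lem:amp}, and let $|g|\le G$. Let $1\ge r_1>\dots>r_N$ be powers of $2$ with $\beta_g(x_*,r_k)\ge\veps$, and put $Q_k=(r_k^2/2,r_k^2)\times B(x_*,r_k)$. Let $\zeta>0$ satisfy
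\[
\omega_k:=A\zeta\,\Gamma^{-k}r_k^{-m-1}\le1\quad\text{for }k=1,\dots,N .
\]
Then there are Borel functions $a$ and $F$, vanishing outside $\bigcup_kQ_k$, such that, with $w=\scG F$:
\begin{enumerate}[label=(\alph*)]
\item $F=\nabla(U+w)\,a$, and on $Q_k$ we have $|a|\le\omega_k$ and $|F|\le\omega_k/r_k$;
\item $[F]\ge\zeta$ and $\|F\|\le2\zeta$;
\item $|a|\le A|\nabla w|$ outside $Q_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define $(a,F)$ on $Q_N,Q_{N-1},\dots,Q_1$ in this order. The values on $Q_k$ do not affect $w$ on $Q_j$ for $j>k$. At step $k$, put $\lambda=\zeta\Gamma^{-k}r_k^{-m}=\omega_kr_k/A\le1/A$. Use the variables $(s/r_k^2,(x-x_*)/r_k)$ and the rescaled functions
\[
\tilde g=g(x_*+r_k\,\cdot),\qquad\tilde w=w/\lambda,\qquad\tilde a=r_ka/\lambda,\qquad\tilde F=r_k^2F/\lambda .
\]
Then $Q_k$ becomes $Q$, we have $\tilde w=\scG\tilde F$, and the identity in (a) becomes $\tilde F=(\nabla U_{\tilde g}+\lambda\nabla\tilde w)\tilde a$. The inequality in (c) is unchanged. Masses and total variations are divided by $\lambda r_k^m=\zeta\Gamma^{-k}$.

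Let $\nu$ be the rescaling of the part of $F$ already defined. For $k=N$ we have $\nu=0$. For $k<N$, the induction hypothesis is that $\nu\in\scM$. Lemma \ref{lem:amp} defines $(a,F)$ on $Q_k$, after which $[F]\ge\zeta\Gamma^{1-k}$ and $\|F\|\le2\zeta\Gamma^{1-k}$. For $k>1$ this is the hypothesis for step $k-1$, since $r_k\le r_{k-1}/2$. For $k=1$ it is (b).
\end{proof}

\subsection{The uniqueness criteria}

\begin{theorem}\label{thm:frozen}
Let $g:\bbR^m\to\bbR^n$ be bounded and Borel.
\begin{enumerate}[label=(\roman*)]
\item If $g$ is flat, then FBSDE \eqref{frozen} has exactly one strong solution for all $T$, $x$, $L$ and every $L$-admissible pair $(b,f)$.
\item If $g$ is not flat, then there is $L$ with the following property. For every $T>0$ there is an $L$-admissible pair with $b=b(t,x,z)$ and $f=0$ such that \eqref{frozen} has at least two strong solutions from every initial point.
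\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem:field} and Proposition \ref{prop:unique}(i).

For (ii), let $|g|\le G$, and choose $x_*$ and $\veps>0$ with $\liminf_J\Sigma_J(x_*)/J>2\veps$. For large $J$, at least $\veps J/G$ of the indices $j\le J$ satisfy $\beta_g(x_*,2^{-j})\ge\veps$. List the corresponding scales $2^{-j}\le\sqrt T$ as $r_1>r_2>\cdots$. Then $r_k\ge c_T2^{-Gk/\veps}$ for some $c_T>0$. Put $\Gamma=2^{(m+1)G/\veps}\ge8$, and take $A$ from Lemma \ref{lem:amp}. It does not depend on $T$. For $\zeta=c_T^{m+1}/A$, we have $\omega_k\le1$ for all $k$.

For each $N$, Lemma \ref{lem:cascade} gives $(a^N,F^N,w^N)$ with $|a^N|\le1$ and $\sqrt s|F^N|\le1$. Along a subsequence, $a^N\to a$ weakly-$*$ and $F^N\rightharpoonup F$. With $w=\scG F$, we have $\nabla w^N\to\nabla w$ pointwise and boundedly. Since the measure of $Q_N$ tends to zero, it follows that
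\[
F=\nabla(U+w)\,a,\qquad|a|\le1\wedge A|\nabla w|\quad\text{a.e.}
\]
We set $a=0$ on the null set where the inequality fails. The $F^N$ are supported in one bounded set, so $[F]\ge\zeta$, and hence $w\ne0$. Define
\begin{equation}\label{drift}
b(T-s,x,z)=a(s,x)\min\Big\{1,\frac{|z-\nabla U(s,x)|}{|\nabla w(s,x)|}\Big\},
\end{equation}
with $b=0$ where $a=0$. The pair $(b,0)$ is $A$-admissible. Its drift equals $0$ at $z=\nabla U$ and $a$ at $z=\nabla(U+w)$. So $U$ and $U+w$ are different decoupling fields, and Lemma \ref{lem:field} completes the proof.
\end{proof}

In the mean-field system, finitely many scales are enough, because the interaction can start the construction on $Q_N$.

\begin{theorem}\label{thm:mf}
Let $g^1,\dots,g^H:\bbR^m\to\bbR^n$ be bounded and Borel.
\begin{enumerate}[label=(\roman*)]
\item If every $g^i$ is uniformly flat, then for every $L$ there is $T_0>0$ such that \eqref{mf} has exactly one strong solution for all $T\le T_0$, all initial points, and all coefficients satisfying Assumption \ref{ass} with the constant $L$.
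\item If some $g^i$ is not uniformly flat, then there is $L$ with the following property. For every $T>0$ there are initial points and coefficients satisfying Assumption \ref{ass} with the constant $L$, with all $f^i=0$, such that \eqref{mf} has two strong solutions with different flows of laws. The Lipschitz constant in the measure variable can be taken arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{proof}
Proof of (i): For $\mu\in\scC([0,T];\scP_1^H)$, replace $\scL^H(X_t)$ by $\mu_t$ in \eqref{mf}. By Theorem \ref{thm:frozen}(i), the resulting system has a unique solution. Let $\psi(\mu)\in\scC([0,T];\scP_1^H)$ be its flow of laws. Solutions of \eqref{mf} correspond bijectively to fixed points of $\psi$. Proposition \ref{prop:unique}(ii) with $\delta=L\sup_t\scK(\mu_t,\nu_t)$ gives, for small $T$,
\[
\sup_t\scK(\psi_t(\mu),\psi_t(\nu))\le CHL\sqrt T\,\sup_t\scK(\mu_t,\nu_t).
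\]
So $\psi$ is a contraction of a complete metric space when $T$ is small.

Proof of (ii): Say $g=g^1$ satisfies $|g|\le G$ and $\limsup_J\sup_x\Sigma_J(x)/J>2\veps>0$. Put $\Gamma=2^{2(m+3)G/\veps}$, and take $A$ from Lemma \ref{lem:amp}. Fix $T>0$ and $\eta\in(0,1]$. Choose $r_T<\sqrt T\wedge1$ such that
\begin{equation}\label{kernel}
|p_{T-\sigma}(y)-p_T(0)|\le\tfrac14p_T(0)\quad\text{for }0\le\sigma\le r_T^2,\ |y|\le r_T .
\end{equation}
For arbitrarily large $J$, there are a point $x_*$ and $N\ge\veps J/(2G)$ powers of two $r_T\ge r_1>\dots>r_N\ge2^{-J}$ with $\beta_g(x_*,r_k)\ge\veps$. Put $\zeta=2^{-(m+1)J}/A$. Then $\omega_k\le\Gamma^{-k}\le1$, and
\[
\omega_N\le2^{-(m+3)J}=A\zeta4^{-J}.
\]
Take $a,F,w$ from Lemma \ref{lem:cascade}. Let $X$ solve $dX_t=a(T-t,X_t)dt+dW^1_t$ with $X_0=x_*$. Put $\nu_t=\scL(X_t)$ and $\nu^0_t=\scL(x_*+W^1_t)$.

We bound the distance between these laws from below when $s=T-t$ lies in $(r_N^2/2,r_N^2)$. By \eqref{ito}, the processes $(U+w)(T-t,X_t)$ and $U(T-t,x_*+W^1_t)$ are martingales. Therefore
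\[
w(T,x_*)=\int U(s,\cdot)\,d(\nu_t-\nu_t^0)+\int w(s,\cdot)\,d\nu_t .
\]
By \eqref{kernel}, $|w(T,x_*)|\ge p_T(0)([F]-\frac14\|F\|)\ge\frac12p_T(0)\zeta$. Also $|\nabla U(s,\cdot)|\le C2^J$, and $|w(s,\cdot)|\le\omega_N$ because only $Q_N$ contributes to it. Thus, for $J$ large enough,
\[
W_1(\nu_t,\nu^0_t)\ge C^{-1}2^{-J}\zeta\big(\tfrac12p_T(0)-A4^{-J}\big)\ge\omega_N/\eta .
\]

Define $b^1$ by \eqref{drift} for $(s,x)\notin Q_N$. For $(s,x)\in Q_N$, let
\[
b^1(t,x,\mu)=a(s,x)\min\Big\{1,\frac{W_1(\mu^1,\nu^0_t)}{W_1(\nu_t,\nu^0_t)}\Big\}.
\]
Set all other coefficients to zero, and let $x^1=x_*$. Assumption \ref{ass} holds with $L=A$, and the Lipschitz constant in $\mu$ is at most $\eta$. When $\mu^1=\nu^0$, the function $U$ is a decoupling field for the first population, and it produces the flow $\nu^0$. When $\mu^1=\nu$, the function $U+w$ is a decoupling field, and it produces the flow $\nu$. Both give solutions of \eqref{mf}.
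\end{proof}

The conditions are easy to check for the usual terminal conditions.

\begin{corollary}\label{cor}
Let $g:\bbR^m\to\bbR^n$ be bounded and Borel.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $g=g_0+\phi\,v$, where $g_0,v$ are bounded and uniformly continuous and $\phi$ is a bounded Borel scalar function. Then $g$ is uniformly flat. This includes every $g$ when $n=1$.
\item If at each point the cluster values of $g$ lie on a line, then $g$ is flat. This includes continuous functions and, when $m=1$, functions of bounded variation.
\item Suppose that $g$ is constant on each of finitely many open convex polyhedra covering $\bbR^m$ up to a null set. Then \eqref{frozen} is uniquely solvable for all admissible pairs if and only if, for each $x$, the values of $g$ on the polyhedra whose closures contain $x$ are collinear.
\end{enumerate}
\end{corollary}

\begin{proof}
The distance to a line $\ell$ is a convex function, so
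\[
\beta_g(x,r)\le\sup_{|y|\le1}\int\dist\big(g(x+r\xi),\ell\big)\,p_1(\xi-y)\,d\xi .
\]
In (i), take a line containing $g_0(x)+\bbR v(x)$. Then $\beta_g(x,r)\to0$ uniformly in $x$ as $r\to0$. In (ii), take the given line, and $\beta_g(x,r)\to0$ for each $x$.

In (iii), $g(x+r\,\cdot)$ converges a.e., as $r\to0$, to a function $g_x$ whose essential values are exactly the listed ones. So $\beta_g(x,r)\to\beta_{g_x}(0,1)$, which vanishes if and only if these values are collinear. Now apply Theorem \ref{thm:frozen}.
\end{proof}

The next example shows that the two criteria differ.

\begin{example}
Let $m=1$, identify $\bbR^2$ with $\mathbb C$, and let $I=\bigcup_{k\ge3}[k!,2\cdot k!]$. Put $g(x)=e^{\mathrm i\log|x|}$ if $x\neq0$ and $-\log_2|x|\in I$, and $g(x)=0$ otherwise. At $x\ne0$ the function has one-sided limits, so $\beta_g(x,r)\to0$.

Let $d$ be the distance from $j$ to the boundary of $I$. On $2^{-d}<|x|<2^d$, the function $g(2^{-j}x)$ is a rotation of $e^{\mathrm i\log|x|}$ if $j\in I$, and it is zero otherwise. Let $\beta_0>0$ be the value of $\beta(0,1)$ for $e^{\mathrm i\log|x|}$. Then $\beta_g(0,2^{-j})-\beta_0\mathbf 1_I(j)\to0$ as $d\to\infty$. Hence $\Sigma_J(0)/J$ tends to $0$ along $J=k!$ and to $\beta_0/2$ along $J=2\cdot k!$.

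So $g$ is flat but not uniformly flat. Every admissible FBSDE \eqref{frozen} with this terminal condition is uniquely solvable. Yet on every horizon there is a system \eqref{mf}, with an arbitrarily weak interaction, that has two solutions.
\end{example}

\begin{remark}
The coefficients in Theorem \ref{thm:frozen}(ii), and those in Theorem \ref{thm:game} below, satisfy Assumption 3.1 of \cite{nx24}. The uniqueness assertion in Lemma 3.2 of that paper therefore needs an additional hypothesis. Under our Assumption \ref{ass}, flatness is the weakest hypothesis on the terminal condition alone that restores it. Our examples contradict neither the existence statement of that paper nor Theorem 2.3 of \cite{nx22}.
\end{remark}

\section{FBSDE and a two-player game}

\subsection{Model setup}

Let $m=n=2$ and $\kappa>0$. Two players choose Borel feedback controls $\alpha_1,\alpha_2:[0,T]\times\bbR^2\to[-1,1]$, identified up to Lebesgue null sets. The state follows
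\[
dX_t=\big(\alpha_2(t,X_t),\alpha_1(t,X_t)\big)^\intercal dt+dW_t,\qquad X_0=x .
\]
Let $g(x)=(g_1(x_1),g_2(x_2))$ be bounded and Borel. Player $i$ maximizes
\[
J_i(\alpha_1,\alpha_2)=\bbE\Big[g_i(X_{i,T})-\frac1{2\kappa}\int_0^T\alpha_i(t,X_t)^2\,dt\Big].
\]
Each player is paid according to one coordinate and can move only the other. Effort is thus worthwhile only if it induces effort in return. The game is associated with the coefficients
\begin{equation}\label{gamecoef}
b(z)=\begin{pmatrix}\varphi(\kappa z_{21})\\ \varphi(\kappa z_{12})\end{pmatrix},\qquad
f(z)=-\frac1{2\kappa}\begin{pmatrix}\varphi(\kappa z_{12})^2\\ \varphi(\kappa z_{21})^2\end{pmatrix},
\end{equation}
where $\varphi$ is the projection of $\bbR$ onto $[-1,1]$.

\begin{proposition}\label{prop:game}
The formulas $\alpha_1=\varphi(\kappa\partial_2u_1)$ and $\alpha_2=\varphi(\kappa\partial_1u_2)$ define a bijection from the decoupling fields for \eqref{gamecoef} to the feedback Nash equilibria. The pair $(0,0)$ is an equilibrium. If $g_1$ or $g_2$ is continuous, it is the only one.
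\end{proposition}

\begin{proof}
The function $h(v)=\max_{|a|\le1}(av-a^2/(2\kappa))$ is $1$-Lipschitz, and the maximum is attained only at $\varphi(\kappa v)$. Given $\alpha_2$, let $u_1$ be the scalar decoupling field with drift $0$, generator $\alpha_2z_1+h(z_2)$ and terminal condition $g_1$. It is unique by Lemma \ref{lem:field} and Theorem \ref{thm:frozen}(i). By \eqref{ito},
\[
J_1(\alpha_1,\alpha_2)=u_1(T,x)-\bbE\int_0^T\Big(h(\partial_2u_1)-\alpha_1\partial_2u_1+\frac{\alpha_1^2}{2\kappa}\Big)dt .
\]
The integrand is nonnegative, and $\scL(X_t)$ is equivalent to the Lebesgue measure. So $\alpha_1$ is a best reply if and only if $\alpha_1=\varphi(\kappa\partial_2u_1)$ a.e. The same argument applies to the second player. When both identities hold, the two scalar equations are the components of \eqref{field}. This gives the bijection.

The matrix $\nabla U$ is diagonal, so $U$ is a decoupling field, and it corresponds to $(0,0)$. If $g_1$ or $g_2$ is continuous, then $g$ is flat by Corollary \ref{cor}(ii), and there is no other field.
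\end{proof}

\subsection{Multiple equilibria for digital payoffs}

\begin{theorem}\label{thm:game}
Let $g(x)=(\mathbf 1_{\{x_1>0\}},\mathbf 1_{\{x_2>0\}})$. There is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, $T>0$ and $x\in\bbR^2$, the game has infinitely many feedback Nash equilibria, and FBSDE \eqref{frozen} with the coefficients \eqref{gamecoef} has infinitely many strong solutions. The statement about the FBSDE also holds with $f=0$, and with $\varphi$ replaced by any bounded Lipschitz function equal to the identity on $[-1,1]$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:field} and Proposition \ref{prop:game}, it suffices to find infinitely many decoupling fields. Let $\gamma_s$ be the one-dimensional centred Gaussian density of variance $s$, so that $\nabla U=\mathrm{diag}(\gamma_s(x_1),\gamma_s(x_2))$. If $\kappa|\nabla w|\le1$, then $U+w$ is a decoupling field if and only if
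\begin{equation}\label{weq}
w=\scG\big[\kappa\scA_sw+\scQ(\nabla w)\big],\qquad
\scA_sw=\begin{pmatrix}\gamma_s(x_1)\,\partial_1w_2\\ \gamma_s(x_2)\,\partial_2w_1\end{pmatrix}.
\end{equation}
Here $\scQ$ is a homogeneous quadratic polynomial, which depends on $\kappa$ and on the choice of $f$. The equation is invariant under $w\mapsto w(r^2s,rx)$ for every $r>0$. We study it through the map that advances one dyadic scale.

\emph{Step 1: the one-scale map.} Let $E$ be the Banach space of $v\in C^1(\bbR^2;\bbR^2)$ with $\|v\|_E=\sup_xe^{|x|}(|v|+|\nabla v|)<\infty$. Let $\hat E$ be the space of functions $w$ on $[1,4]\times\bbR^2$ with $w,\nabla w$ continuous, normed by $\sup_s\|w(s)\|_E$. Consider
\begin{equation}\label{mild}
w(s)=p_{s-1}*v+\int_1^sp_{s-\sigma}*\big[\kappa\scA_\sigma w+\scQ(\nabla w)\big](\sigma)\,d\sigma,\qquad1\le s\le4 .
\end{equation}
For $\tau\le3$, convolution with $p_\tau$ and with $\nabla p_\tau$ has norm at most $C$ and $C\tau^{-1/2}$, respectively, in the supremum norm with weight $e^{|x|}$. The term in $\scA$ is thus a Volterra operator on $\hat E$ with spectral radius zero, and the term in $\scQ$ is a bounded quadratic map. By the implicit function theorem, \eqref{mild} has a solution $w^v\in\hat E$ for small $v\in E$. It is smooth in $v$, and $\|w^v\|_{\hat E}\le C\|v\|_E$.

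Put $\scT v=w^v(4,2\,\cdot)$. Its derivative $\scR$ at $0$ is obtained by dropping $\scQ$. If $\|v\|_E\le1$, then $|\scR v|+|\nabla\scR v|\le Ce^{-2|x|}$. Also $\nabla\scR v$ is uniformly $\frac12$-H\"older, since $\nabla p_\tau*h$ has $\frac12$-H\"older seminorm at most $C\tau^{-3/4}\sup|h|$. By the Arzel\`a--Ascoli theorem, $\scR$ is compact on $E$.

\emph{Step 2: the spectral radius of $\scR$ is at least $c\kappa^2$, where $c>0$ does not depend on $\kappa$.} We find a cone of Fourier coefficients that $\scR$ preserves. Let $V=(V_0,V_1,V_2,V_3)$ be real functions on $(0,\infty)^2$ with $\|V\|_*=\int(1+|k|)|V|\,dk<\infty$. We say that $V$ represents the function $v$ given by
\begin{align*}
v_1(x)&=\int\big(V_0\cos k_1x_1\cos k_2x_2+V_2\sin k_1x_1\sin k_2x_2\big)\,dk,\\
v_2(x)&=\int\big(-V_1\cos k_1x_1\sin k_2x_2+V_3\sin k_1x_1\cos k_2x_2\big)\,dk .
\end{align*}
For scalars $k,l>0$, put $q_s^\pm(k,l)=\frac1{2\pi}\big(e^{-s(k-l)^2/2}\pm e^{-s(k+l)^2/2}\big)$. Both kernels are strictly positive, and
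\[
\gamma_s(y)\cos ly=\int_0^\infty q_s^+(k,l)\cos ky\,dk,\qquad
\gamma_s(y)\sin ly=\int_0^\infty q_s^-(k,l)\sin ky\,dk .
\]
Let $K_1^\pm h(k)=\int_0^\infty q_s^\pm(k_1,l)\,l\,h(l,k_2)\,dl$, and let $K_2^\pm$ act in the same way on the second variable. Differentiating the formulas for $v$ shows that $\scA_sv$ has the coefficients
\[
\big(K_1^+V_3,\ K_2^-V_0,\ K_1^-V_1,\ K_2^+V_2\big),
\]
whose $L^1$ norm is at most $C\|V\|_*$ for $s\in[1,4]$. Convolution with $p_\tau$ multiplies the coefficients by $e^{-\tau|k|^2/2}$. For $\tau\le3$, this maps $L^1$ to the norm $\|\cdot\|_*$ with bound $C\tau^{-1/2}$.

The Duhamel series for the linear part of \eqref{mild} therefore converges at the level of coefficients, say to $V(s,k)$, and each of its terms preserves nonnegativity. If $V$ represents $v\in E$, then $\scR v$ is represented by $\hat\scR V(k)=\frac14V(4,k/2)$. The operator $\hat\scR$ is positive.

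Let $\mathbf I$ be the vector whose four entries equal the indicator of $[1,2]^2$. In the term of order $\kappa^2$ of the series, the two operators $K$ act on different variables. Moreover $q_s^\pm$ is bounded below by a positive constant on $[\frac12,2]^2$, uniformly in $s\in[1,4]$. Starting from $\mathbf I$, each entry of that term at $s=4$ is thus at least $4c\kappa^2$ on $[\frac12,1]^2$, for a numerical constant $c>0$. Hence $\hat\scR\mathbf I\ge c\kappa^2\mathbf I$.

The vector $V^*=e^{-|k|^2}(1,k_2,k_1k_2,k_1)$ satisfies $V^*\ge e^{-8}\mathbf I$. It represents a function $v^*$ whose components are polynomials times a Gaussian, so $v^*\in E$. Evaluating the first component at $x=0$, we get
\[
\|\scR^jv^*\|_E\ge\int(\hat\scR^jV^*)_0\,dk\ge e^{-8}(c\kappa^2)^j\quad\text{for all }j .
\]
This proves the claim. Choose $\kappa_0$ with $c\kappa_0^2>2$.

\emph{Step 3: backward orbits.} We use the standard construction of an unstable manifold. Since $\scR$ is compact, there is $\lambda>2$, smaller than its spectral radius, such that no point of the spectrum has modulus $\lambda$. Let $E=E_+\oplus E_-$ be the spectral splitting for moduli above and below $\lambda$. Then $E_+\ne\{0\}$.

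On the space of sequences $\mathbf v=(v^j)_{j\ge0}$ in $E$ with $\|\mathbf v\|=\sup_j\lambda^j\|v^j\|_E<\infty$, define $\Psi(\mathbf v)^j=v^j-\scT v^{j+1}$. This map is $C^1$ near $0$, because the derivative of $\scT$ is Lipschitz there. Its derivative at $0$ has the bounded right inverse
\[
\mathbf h\mapsto\Big(\sum_{l\ge j}\scR^{l-j}h^l_--\sum_{l<j}\scR^{l-j}h^l_+\Big)_{j\ge0},
\]
where $h^l_\pm$ are the components of $h^l$ in $E_\pm$. The kernel of this derivative contains $(\scR^{-j}v)_j$ for every $v\in E_+$. By the implicit function theorem, $\Psi$ has infinitely many zeros in each neighbourhood of $0$.

For such a zero $\mathbf v$, put
\[
w(s,x)=w^{v^j}(4^js,2^jx)\quad\text{for }4^{-j}\le s\le4^{1-j},\ j\ge1 .
\]
The pieces match because $\scT v^{j+1}=v^j$, and different zeros give different functions. Since $\lambda>2$, we have $|\nabla w|\le C\|\mathbf v\|$ and $|w|\le C\sqrt s\,\|\mathbf v\|$. Write the Duhamel formula from the time $4^{-j}$ and let $j\to\infty$. This shows that $w$ solves \eqref{weq} on $(0,1]$. The function $w(s/T,x/\sqrt T)$ then solves \eqref{weq} on $(0,T]$, and its gradient is bounded by $1/\kappa$ when $\|\mathbf v\|$ is small. We obtain infinitely many decoupling fields.
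\end{proof}

\appendix
\section{A Priori Estimate for BSDEs}

We state the estimate used in Section 3 in its conditional form.

\begin{lemma}\label{lem:apriori}
Let $q\ge2$. Suppose that $dY_\tau=-\Phi_\tau d\tau+Z_\tau dW_\tau$ on $[t,t']$ and
\[
|\Phi_\tau|\le\gamma_\tau+\lambda_1|Y_\tau|+\lambda_2|Z_\tau|,
\]
where $\lambda_1,\lambda_2\ge0$ are constants and $\gamma\ge0$ is progressive. Suppose that $\sup_{[t,t']}|Y|$ and $\int_t^{t'}\gamma\,d\tau$ belong to $L^q$. Then
\begin{multline*}
\Big\|\sup_{[t,t']}|Y|\Big\|_{q,t}+\Big\|\Big(\int_t^{t'}|Z|^2d\tau\Big)^{1/2}\Big\|_{q,t}\\
\le C_q\,e^{(\lambda_1+\lambda_2^2)(t'-t)}\Big(\|Y_{t'}\|_{q,t}+\Big\|\int_t^{t'}\gamma\,d\tau\Big\|_{q,t}\Big),
\end{multline*}
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
For unconditional norms this is Proposition 3.2 of \cite{briand}. Multiplying the equation by the indicator of an arbitrary event in $\scF_t$ gives the conditional form.
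\end{proof}

\begin{thebibliography}{99}

\bibitem[Bardi and Fischer(2019)]{bf}
Bardi, M. and Fischer, M. (2019). On non-uniqueness and uniqueness of solutions in finite-horizon mean field games. \emph{ESAIM Control Optim. Calc. Var.}, 25:44.

\bibitem[Briand et~al.(2003)]{briand}
Briand, P., Delyon, B., Hu, Y., Pardoux, E., and Stoica, L. (2003). $L^p$ solutions of backward stochastic differential equations. \emph{Stochastic Process. Appl.}, 108:109--129.

\bibitem[Carmona and Delarue(2013)]{cd}
Carmona, R. and Delarue, F. (2013). Mean field forward-backward stochastic differential equations. \emph{Electron. Commun. Probab.}, 18(68):1--15.

\bibitem[Carmona et~al.(2013)]{cdet}
Carmona, R., Delarue, F., Espinosa, G.-E., and Touzi, N. (2013). Singular forward-backward stochastic differential equations and emissions derivatives. \emph{Ann. Appl. Probab.}, 23:1086--1128.

\bibitem[Delarue(2002)]{delarue}
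Delarue, F. (2002). On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.}, 99:209--286.

\bibitem[Delarue and Guatteri(2006)]{dg}
Delarue, F. and Guatteri, G. (2006). Weak existence and uniqueness for forward-backward SDEs. \emph{Stochastic Process. Appl.}, 116:1712--1742.

\bibitem[Germain et~al.(2017)]{ggm}
Germain, P., Ghoul, T.-E., and Miura, H. (2017). On uniqueness for the harmonic map heat flow in supercritical dimensions. \emph{Comm. Pure Appl. Math.}, 70:2247--2299.

\bibitem[Jia and \v{S}ver\'ak(2015)]{js}
Jia, H. and \v{S}ver\'ak, V. (2015). Are the incompressible 3d Navier--Stokes equations locally ill-posed in the natural energy space? \emph{J. Funct. Anal.}, 268:3734--3766.

\bibitem[Jones(1990)]{jones}
Jones, P.~W. (1990). Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.}, 102:1--15.

\bibitem[Krylov(1980)]{krylov}
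Krylov, N.~V. (1980). \emph{Controlled Diffusion Processes}. Springer.

\bibitem[Luo et~al.(2022)]{lmt}
Luo, P., Menoukeu-Pamen, O., and Tangpi, L. (2022). Strong solutions of forward-backward stochastic differential equations with measurable coefficients. \emph{Stochastic Process. Appl.}, 144:1--22.

\bibitem[Nam and Xu(2022)]{nx22}
Nam, K. and Xu, Y. (2022). Coupled FBSDEs with measurable coefficients and its application to parabolic PDEs. \emph{J. Math. Anal. Appl.}, 515:126403.

\bibitem[Nam and Xu(2024)]{nx24}
Nam, K. and Xu, Y. (2024). Strong solutions of mean-field FBSDEs and their applications to multi-population mean-field games. arXiv:2402.01229.

\bibitem[Veretennikov(1981)]{ver}
Veretennikov, A.~Yu. (1981). On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR-Sb.}, 39:387--403.

\bibitem[Wang(2026)]{wang}
Wang, S. (2026). Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game. arXiv:2609.29762.

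\bibitem[Xing and \v{Z}itkovi\'c(2018)]{xz}
Xing, H. and \v{Z}itkovi\'c, G. (2018). A class of globally solvable Markovian quadratic BSDE systems and applications. \emph{Ann. Probab.}, 46:491--550.

\end{thebibliography}
\end{document}
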